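# Demixing Potential Outcomes: A Sharp Leverage Threshold for Individual Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

For each unit, an experiment reveals one signed mixture of the sum and the difference of its two potential outcomes. Pseudo-outcome regression estimates either component by treating the other as noise, so it pays an additive error even when both are exactly linear in the covariates. We ask when the components can be separated without this error. The answer is governed by the largest leverage $h$ of a unit in a joint linear model for all $K$ arms. Under coin-flip assignment, the optimal additive term decays as $e^{-\Theta(1/h)}$ for fixed $K$, independently of the dimension. With a designed assignment it disappears for $h<1/2$. Least squares is then within a factor $K/(1-2\sqrt{h(1-h)})$ of the best linear fit, for all outcomes at once. A determinantal design estimates every individual effect with at most $K(1-h)/(1-2h)$ times the variance attainable if all counterfactuals were visible. Both constants are exact for even $K$. Above $h=1/2$ both can grow polynomially with the population size, although the model remains identifiable up to $h=1$. Our main tool is a sharp smallest-eigenvalue counterpart of the Marcus–Spielman–Srivastava theorem.

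## 1 Introduction

Consider an experiment with potential outcome vectors $\mathbf y^{(1)},\mathbf y^{(0)}\in\mathbb R^n$ and assignment $\mathbf z\in\{\pm1\}^n$. Write $\boldsymbol\mu=\mathbf y^{(1)}+\mathbf y^{(0)}$, and let $\mathbf t=\mathbf y^{(1)}-\mathbf y^{(0)}$ be the vector of *individual treatment effects* (ITE). The observed outcomes satisfy
$$2\mathbf y^{\rm obs}=\boldsymbol\mu+\mathbf z\odot\mathbf t .$$

Ghadiri et al. [10] use this identity in two directions. With coin flips and $d$ covariates, one regression recovers the linear fit of $\mathbf t$ up to squared error $d\|\boldsymbol\mu\|_\infty^2$. Another recovers the fit of $\boldsymbol\mu$ up to $d\|\mathbf t\|_\infty^2$. Each regression thus estimates the vector that limits the accuracy of the other. This suggests a question that, to our knowledge, has not been studied:

*Can the two vectors be separated completely, so that the error depends only on how far they are from their linear models?*

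Separate models for baseline outcomes and for effects are common in superpopulation analyses [12, 15]. Demixing problems have sharp phase transitions when one component is rotated uniformly at random [3]. In our problem the population is fixed, and the experimenter controls only $n$ signs.

### 1.1 Problem Statement: Joint Linear Models

We allow $K\ge2$ arms. The potential outcomes form a table $\mathbf y=(y_{ia})\in\mathbb R^{nK}$. An assignment $s\in[K]^n$ reveals the entries $y_{is_i}$. A *joint linear model* is a subspace $\mathcal M\subseteq\mathbb R^{nK}$ of dimension $D\ge1$, with orthogonal projection $\boldsymbol\Pi$. The residual is $\mathbf r=\mathbf y-\boldsymbol\Pi\mathbf y$. The *leverage* of the model is
$$h:=\max_i\sum_{a=1}^K\boldsymbol\Pi_{(i,a),(i,a)} .$$
Our upper bounds remain valid if $h$ is any upper bound on this maximum. Two cases are of particular interest.

* **Sum–difference model.** Here $K=2$, $\boldsymbol\mu$ is fit by a covariate matrix $\mathbf X_\mu$, and $\mathbf t$ by a possibly different matrix $\mathbf X_t$. Unit $i$ has leverage $\ell_i(\mathbf X_\mu)+\ell_i(\mathbf X_t)$, where $\ell_i$ is the usual leverage score. The two regression residuals satisfy $\|\mathbf r_\mu\|^2+\|\mathbf r_t\|^2=2\|\mathbf r\|^2$.
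* **Separate-arms model.** Each arm has its own regression on a common matrix $\mathbf X$, as in [2]. Then $h=K\max_i\ell_i(\mathbf X)$.

### 1.2 Our Contributions

#### 1.2.1 Coin-Flip Assignment

We first keep the coin flips and feed the two regressions into each other repeatedly.

**Theorem 1** (Coin Flips). *Enroll each unit independently with probability $\alpha\in(0,1]$, in a uniformly random arm. Let $\kappa=Kh/\alpha$ and $k=\lfloor1/(16\kappa)\rfloor$.*

*(a) For every model and every $\mathbf y$, Algorithm 1 returns $\widehat{\mathbf y}\in\mathcal M$ with*
$$\mathbb E\|\widehat{\mathbf y}-\mathbf y\|^2\le(1+11\kappa)\|\mathbf r\|^2+2\cdot3^{-k}\|\boldsymbol\Pi\mathbf y\|^2 .$$

*(b) In a separate-arms model, some estimator satisfies, for every $\mathbf y$,*
$$\mathbb E\|\widehat{\mathbf y}-\mathbf y\|^2\le2\|\mathbf r\|^2+(1-\alpha/K)^{K/h}\|\boldsymbol\Pi\mathbf y\|^2 .$$

*(c) If $K/h$ is an integer, there is a separate-arms model of leverage $h$ in which every estimator has $\mathbb E\|\widehat{\mathbf y}-\mathbf y\|^2\ge(1-\alpha/K)^{K/h}\|\mathbf y\|^2$ for some nonzero $\mathbf y\in\mathcal M$.*

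In the sum–difference model, part (a) gives
$$\mathbb E\|\widehat{\mathbf t}-\mathbf t\|^2\le\|\mathbf r_t\|^2+\frac{22h}{\alpha}\big(\|\mathbf r_\mu\|^2+\|\mathbf r_t\|^2\big)+2\cdot3^{-k}\big(\|\boldsymbol\mu\|^2+\|\mathbf t\|^2\big).$$
When $h=O(d/n)$, this replaces the term $(d/\alpha)\|\boldsymbol\mu\|_\infty^2$ of [10, Theorem 1] by $O(d/\alpha)$ times the mean squared *residual*, plus an exponentially small term. The bound of [10], unlike ours, is also informative when some units have large leverage.

A matrix Chernoff analysis of least squares [21] would incur a failure probability $De^{-\Omega(1/\kappa)}$, which is vacuous once $\kappa\gg1/\log D$. Theorem 1 has no dimension factor. For two arms, full observation and maximum leverage score $\ell$ with $1/\ell$ an integer, parts (b) and (c) identify the optimal additive coefficient as exactly $2^{-1/\ell}$.

#### 1.2.2 Designed Assignment

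By part (c), removing the additive term requires a designed assignment. Define
$$\gamma(h):=1-2\sqrt{h(1-h)}=\big(\sqrt{1-h}-\sqrt h\big)^2 .$$

**Theorem 2** (Arbitrary Outcomes). *If $h<1/2$, there is an assignment, depending only on $\mathcal M$, for which the least squares fit to the observed entries satisfies*
$$\|\widehat{\mathbf y}-\mathbf y\|^2\le\frac K{\gamma(h)}\|\mathbf r\|^2\qquad\text{for all }\mathbf y .$$

In the sum–difference model this gives $\|\widehat{\mathbf t}-\mathbf t\|^2\le\frac2{\gamma(h)}(\|\mathbf r_\mu\|^2+\|\mathbf r_t\|^2)$.

Next we control each individual separately. Suppose that $\mathbf y=\mathbf y^\circ+\boldsymbol\varepsilon$, with $\mathbf y^\circ\in\mathcal M$ and $\boldsymbol\varepsilon\sim N(0,\sigma^2\mathbf I)$. An analyst who saw the entire table would estimate $\mathbf y^\circ$ with covariance $\sigma^2\boldsymbol\Pi$.

**Theorem 3** (Noisy Outcomes). *If $h<1/2$, there is a randomized design under which least squares is unbiased for $\mathbf y^\circ$ and*
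$$\operatorname{Cov}(\widehat{\mathbf y})\preceq K\,\frac{1-h}{1-2h}\,\sigma^2\boldsymbol\Pi .$$

The factor $K$ reflects seeing one entry in $K$. The remaining factor is the price of being unable to split a unit among arms. The Gram–Schmidt walk [11] and the leave-one-out adjustment of [1] concern only the average effect, and their variance bounds need not vanish when both potential outcomes are linear.

#### 1.2.3 The Threshold Is Sharp

Call a *procedure* any rule that assigns units, possibly randomly and adaptively, and then outputs $\widehat{\mathbf y}$. We define two optimal constants.

* $C_{\rm fit}(\mathcal M)$ is the infimum of those $C$ for which some procedure, with positive probability over its random seed, achieves $\|\widehat{\mathbf y}-\mathbf y\|^2\le C\|\mathbf r\|^2$ for all $\mathbf y$ simultaneously.
* $C_{\rm var}(\mathcal M)$ is the infimum of those $C$ for which some procedure achieves $\mathbb E(\widehat{\mathbf y}-\mathbf y^\circ)(\widehat{\mathbf y}-\mathbf y^\circ)^\top\preceq C\sigma^2\boldsymbol\Pi$ for all $\mathbf y^\circ\in\mathcal M$.

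**Theorem 4** (Sharp Threshold). *Let $K$ be even.*

*(a) For $h<1/2$, the suprema over models of leverage at most $h$ are*
$$\sup C_{\rm fit}=\frac K{\gamma(h)},\qquad \sup C_{\rm var}=K\,\frac{1-h}{1-2h}.$$
*In particular, both suprema are infinite at $h=1/2$.*

*(b) For $1/2<h<1$, there are $c>0$ and models of leverage at most $h$, with $n$ arbitrarily large, such that every assignment determines every $\mathbf y\in\mathcal M$, yet $C_{\rm fit},C_{\rm var}\ge n^c$.*

For $K=2$ the examples are sum–difference models, and the variance lower bound holds for the effect of a single individual. By contrast, exact recovery of every $\mathbf y\in\mathcal M$ is possible whenever $h\le1$ (Proposition 10).

#### 1.2.4 A Smallest-Eigenvalue Theorem

Theorems 2 and 3 follow from a statement about random vectors.

**Theorem 5.** *Let $\mathbf w_1,\dots,\mathbf w_n\in\mathbb R^D$ be independent and finitely supported, and let $\mathbf G=\sum_i\mathbf w_i\mathbf w_i^\top$. Suppose $\mathbb E\mathbf G=\mathbf I$ and $\mathbb E\|\mathbf w_i\|^2\le h<1/2$ for all $i$. Then:*

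*(a) $\lambda_{\min}(\mathbf G)\ge\gamma(h)$ with positive probability;*

*(b) $\mathbb E\det\mathbf G>0$ and $\mathbb E\operatorname{adj}(\mathbf G)\preceq\frac{1-h}{1-2h}(\mathbb E\det\mathbf G)\,\mathbf I$.*

Marcus, Spielman and Srivastava [13] proved that $\lambda_{\max}(\mathbf G)\le(1+\sqrt h)^2$ with positive probability. Our examples show that the mirror-image bound $\lambda_{\min}\ge(1-\sqrt h)^2$ is false for every $h\in(0,1)$.

The closest earlier result is due to Bownik, Casazza, Marcus and Speegle [6]. They obtain $\lambda_{\max}\le1+2\sqrt{h(1-h)}$ for two-valued vectors and $h<1/2$. In the sum–difference model the spectrum of $\mathbf G$ is symmetric about $1$, so that case of part (a) follows from their theorem. We are not aware of earlier proofs of part (a) in general, of part (b), or of the matching lower bounds.

### 1.3 Roadmap

Section 2 describes the ideas and Section 3 collects background. Section 4 proves Theorems 5, 2 and 3, and Section 5 proves Theorem 4. The coin-flip analysis is in Appendix A.

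## 2 Technical Overview

All of our results concern the normalized Gram matrix $\mathbf G$ of the observed rows of the model. Its mean under coin flips is $\mathbf I$.

**Coin flips.** Each round of refitting multiplies the current error by $\mathbf I-\mathbf G$. In high dimension this matrix need not be a contraction. However, the error after $j$ rounds is a function of degree at most $j$ in the coins. On such functions, multiplication by $\mathbf I-\mathbf G$ has $L^2$ norm $O(\sqrt{j\kappa})$ as long as $j\kappa\le1$. We therefore make progress for about $1/\kappa$ rounds.

**Designed assignment.** We adapt the multivariate barrier argument of [13], using the operators $1+\partial_i$ and moving *toward* the roots, as in the univariate lower barrier of [4]. One extra variable records the adjugate, which gives both parts of Theorem 5 from the same calculation.

**Lower bounds.** We place the units on the edges of a tree whose vertices are parameters, alternating between $\mathbf t$ and $\boldsymbol\mu$. Signs on a tree can be absorbed into the vertices, so all assignments are equally informative. The variance contributed by each level is multiplied by roughly $h/(1-h)$ at every step toward the root. This ratio crosses $1$ at $h=1/2$.

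## 3 Preliminaries

**Notation.** Unmarked norms are Euclidean for vectors and spectral for matrices. Let $\mathbf B\in\mathbb R^{nK\times D}$ have orthonormal columns spanning $\mathcal M$, with rows $\mathbf b_{ia}$. Put $\mathbf A_i=\sum_a\mathbf b_{ia}\mathbf b_{ia}^\top$, so that $\sum_i\mathbf A_i=\mathbf I$ and $\operatorname{tr}\mathbf A_i\le h$. Let $\mathbf B_s$ consist of the rows observed under $s$, and set $\mathbf G_s=K\mathbf B_s^\top\mathbf B_s$.

A real polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. A point $\mathbf x$ is *above the roots* of $p$ if $p(\mathbf x')>0$ for all $\mathbf x'\ge\mathbf x$. We write $\Phi_p^i=\partial_ip/p$.

**Theorem 6** ([13, Sections 3–4]).

1. *For positive semidefinite $\mathbf C_i$, the polynomial $\det(\sum_ix_i\mathbf C_i)$ is stable or zero. Applying $1+\partial_i$ preserves stability. Fixing a variable at a real value gives a stable or zero polynomial.*
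2. *Let $\mathbf G=\sum_i\mathbf w_i\mathbf w_i^\top$ with independent, finitely supported $\mathbf w_i$. For every matrix $\mathbf C$,*
$$\mathbb E\det(\mathbf C+\mathbf G)=\prod_i(1+\partial_i)\det\Big(\mathbf C+\sum_ix_i\,\mathbb E\mathbf w_i\mathbf w_i^\top\Big)\Big|_{\mathbf x=0}.$$
3. *The polynomial $\mathbb E\det(\lambda\mathbf I-\mathbf G)$ is real-rooted, and with positive probability $\lambda_{\min}(\mathbf G)$ is at least its smallest root.*

These facts appear in [13] with $1-\partial_i$ and the largest root. The forms above follow by changing the signs of the variables, which preserves stability and common interlacings.

## 4 Designed Assignment

### 4.1 A Lower Barrier

The first lemma is standard [13]. We need it slightly beyond the point $\mathbf x$, so we include a proof in the manner of [20].

**Lemma 7.** *Let $\mathbf x$ be above the roots of a stable polynomial $p$. Let $-v_1,\dots,-v_N<0$ be the roots of $v\mapsto p(\mathbf x+v\mathbf e_i)$, with multiplicity. For each $j$ there are $c\in\mathbb R$ and $\omega_l\ge0$ such that*
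$$R(v):=\Phi_p^j(\mathbf x+v\mathbf e_i)=c+\sum_l\frac{\omega_l}{v+v_l}.$$
*In particular, every $\Phi_p^j$ is nonincreasing in each coordinate above the roots.*

*Proof.* For $j=i$, take $c=0$ and $\omega_l=1$. Now let $j\ne i$ and $\operatorname{Im}v>0$. The polynomial $\zeta\mapsto p(\mathbf x+v\mathbf e_i+\zeta\mathbf e_j)$ has no zero in the open upper half-plane or at $0$. Its logarithmic derivative at $0$ is $R(v)$, so $\operatorname{Im}R(v)\le0$.

A real rational function with this property has the form $c-c'v+\sum_l\omega_l/(v+v_l)$ with $c',\omega_l\ge0$. For real $v\ge0$ the zeros in $\zeta$ are negative, so $R(v)\ge0$. Hence $c'=0$. ∎

**Lemma 8** (Lower Barrier). *Let $0<u<1/2$ and $\delta=\frac{1-2u}{1-u}$. Suppose that $\mathbf x$ is above the roots of a stable polynomial $p$, and that $\Phi_p^i(\mathbf x)\le u/\delta$. Then $\mathbf x-\delta\mathbf e_i$ is above the roots of $\tilde p=(1+\partial_i)p$, and*
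$$\Phi_{\tilde p}^j(\mathbf x-\delta\mathbf e_i)\le\Phi_p^j(\mathbf x)\qquad\text{for all }j .$$

*Proof.* Let $\mathbf x'\ge\mathbf x$. By Lemma 7, $\Phi_p^i(\mathbf x')\le u/\delta$. So every root of $v\mapsto p(\mathbf x'+v\mathbf e_i)$ is at most $-\delta/u<-\delta$. It follows that $p>0$ and $\partial_ip\ge0$ at $\mathbf x'-\delta\mathbf e_i$, which proves the first claim.

Take $v_l$ and $R$ from Lemma 7. Since $\sum_l\delta/v_l\le u$, the number $\Psi:=\Phi_p^i(\mathbf x-\delta\mathbf e_i)$ satisfies
$$\delta\Psi=\sum_l\frac{\delta/v_l}{1-\delta/v_l}\le\frac u{1-u}=1-\delta .$$
Thus $1/(1+\Psi)\ge\delta$. We have $\tilde p=p\,(1+\Phi_p^i)$ and $\partial_j\Phi_p^i=\partial_i\Phi_p^j$. Since $R$ is nonincreasing and convex on $[-\delta,\infty)$,
$$\Phi_{\tilde p}^j(\mathbf x-\delta\mathbf e_i)=R(-\delta)+\frac{R'(-\delta)}{1+\Psi}\le R(-\delta)+\delta R'(-\delta)\le R(0).\qquad∎$$

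*Proof of Theorem 5.* Write $\mathbf A_i=\mathbb E\mathbf w_i\mathbf w_i^\top$. Fix $\mathbf M\succeq0$ and $u\in(0,1/2)$. Let $\delta$ be as in Lemma 8 and put $\eta=h\delta/u$. The polynomial
$$p(x_0,\dots,x_n)=\det\Big(x_0\mathbf M+\sum_{i\ge1}x_i\mathbf A_i\Big)$$
is stable, and $(0,\eta,\dots,\eta)$ is above its roots. At this point $\Phi_p^0=\operatorname{tr}(\mathbf M)/\eta$, and $\Phi_p^i\le h/\eta=u/\delta$ for $i\ge1$.

Apply Lemma 8 for $i=1,\dots,n$ in turn. Its hypothesis persists because no barrier increases. We end at the point $(0,-c,\dots,-c)$, where
$$c=\delta-\eta=\frac{(1-2u)(u-h)}{u(1-u)}=2-\frac hu-\frac{1-h}{1-u}.$$
By Theorem 6 and $\sum_i\mathbf A_i=\mathbf I$, the final polynomial at $(x_0,-c,\dots,-c)$ equals
$$f(x_0)=\mathbb E\det(\mathbf G-c\mathbf I+x_0\mathbf M).$$
Therefore
$$f(x_0)>0\ \text{ for all }x_0\ge0,\qquad f'(0)\le\frac{\operatorname{tr}\mathbf M}{\eta}\,f(0).\tag{1}$$

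For (a), take $\mathbf M=\mathbf I$ and $u=\sqrt h/(\sqrt h+\sqrt{1-h})$, which is less than $1/2$. Then $c=2-(\sqrt h+\sqrt{1-h})^2=\gamma(h)$. By (1), the expected characteristic polynomial has no root in $(-\infty,c]$, and Theorem 6 gives the claim.

For (b), take $u=h$ and $\mathbf M=\mathbf e\mathbf e^\top$ for a unit vector $\mathbf e$. Then $c=0$ and $\eta=\frac{1-2h}{1-h}$. Since $f(0)=\mathbb E\det\mathbf G$ and $f'(0)=\mathbf e^\top\mathbb E\operatorname{adj}(\mathbf G)\mathbf e$, the claim follows from (1). ∎

### 4.2 From Eigenvalues to Estimates

For uniformly random $s$, the vectors $\mathbf w_i=\sqrt K\,\mathbf b_{is_i}$ satisfy the hypotheses of Theorem 5, with $\mathbf G=\mathbf G_s$.

*Proof of Theorem 2.* Choose $s$ with $\mathbf G_s\succeq\gamma(h)\mathbf I$. Let $\mathbf H$ map $\mathbf y$ to the least squares coefficients computed from its observed entries, so that $\widehat{\mathbf y}=\mathbf{BHy}$. Then $\mathbf{HB}=\mathbf I$ and $\mathbf{HH}^\top=K\mathbf G_s^{-1}$. Hence
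$$(\mathbf H-\mathbf B^\top)(\mathbf H-\mathbf B^\top)^\top=K\mathbf G_s^{-1}-\mathbf I .$$
Using $\mathbf B^\top\mathbf r=0$, we get
$$\|\widehat{\mathbf y}-\mathbf y\|^2=\|\mathbf r\|^2+\|(\mathbf H-\mathbf B^\top)\mathbf r\|^2\le\frac K{\gamma(h)}\|\mathbf r\|^2.\qquad∎$$

*Proof of Theorem 3.* Draw $s$ with probability proportional to $\det\mathbf G_s$. This is volume sampling [8, 16], restricted to one row per unit. Given $s$, least squares is unbiased with covariance $K\sigma^2\mathbf B\mathbf G_s^{-1}\mathbf B^\top$. Adjugates of positive semidefinite matrices are positive semidefinite, so under this design Theorem 5(b) gives
$$\mathbb E\,\mathbf G_s^{-1}=\frac{\sum_{s:\det\mathbf G_s>0}\operatorname{adj}\mathbf G_s}{\sum_s\det\mathbf G_s}\preceq\frac{1-h}{1-2h}\,\mathbf I.\qquad∎$$

In the sum–difference model, exchanging the two arms leaves $\det\mathbf G_s$ unchanged. This design therefore treats each unit with probability $1/2$.

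## 5 Lower Bounds

### 5.1 The Tree Model

Fix $q\in(0,1)$ and integers $m\ge2$ and $L\ge1$. Put $m_0=\lceil m/(1-q)\rceil$. Take a rooted tree with vertices at depths $0,\dots,L$. The root has $m_0$ downward edges, and every other vertex has $m$. The downward edges at depth $L$ have no lower endpoint. The units are the edges, so $n\le2m_0m^L$.

Each vertex defines a unit vector in $\mathbb R^n$, supported on its incident edges:

* the root has entry $m_0^{-1/2}$ on each downward edge;
* any other vertex has entry $\sqrt q$ on its upward edge and $\sqrt{(1-q)/m}$ on each downward edge.

Vertices at even depth give the columns of $\mathbf X_t$, and those at odd depth give the columns of $\mathbf X_\mu$. Within each matrix the columns have disjoint supports, so they are orthonormal.

Let $\mathbf u_i$ and $\mathbf v_i$ be the rows of $\mathbf X_\mu$ and $\mathbf X_t$. Give half of the arms sign $+$ and half sign $-$, and set $\mathbf b_{ia}=(\mathbf u_i,\pm\mathbf v_i)/\sqrt K$. These rows form a matrix with orthonormal columns, and the model has leverage at most $q+(1-q)/m$. For $K=2$ it is the sum–difference model.

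**Lemma 9.** *All the matrices $\mathbf G_s$ are invertible, and they are conjugate to one another by diagonal sign matrices. With $\beta=q/(1-q)$ and $o$ the root,*
$$\lambda_{\min}(\mathbf G_s)\le\gamma(q)+\frac2{L+1},\qquad(\mathbf G_s^{-1})_{oo}\ge S:=\sum_{j=0}^L\beta^j .$$

*Proof.* Let $z_i$ be the sign of arm $s_i$. For $\boldsymbol\theta=(\boldsymbol\theta_\mu,\boldsymbol\theta_t)$, indexed by the vertices,
$$\boldsymbol\theta^\top\mathbf G_s\boldsymbol\theta=\sum_i(\mathbf u_i^\top\boldsymbol\theta_\mu+z_i\mathbf v_i^\top\boldsymbol\theta_t)^2 .$$
Each term involves only the endpoints of edge $i$. Multiply each coordinate by the product of $-z_i$ along its path from the root. This reduces to the case where all $z_i=-1$. If the form vanishes, then $\boldsymbol\theta$ vanishes at depth $L$, and hence successively at every depth. So $\mathbf G_s$ is invertible.

Let $N_j$ be the number of vertices at depth $j$, and give each of them the value $\rho_j/\sqrt{N_j}$. Then $\|\boldsymbol\theta\|^2=\sum_j\rho_j^2$, and the form equals $\sum_{j=0}^Lg_j^2$, where
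$$g_0=\rho_0-\sqrt q\,\rho_1,\qquad g_j=\sqrt{1-q}\,\rho_j-\sqrt q\,\rho_{j+1}\quad(1\le j\le L),\qquad\rho_{L+1}=0 .$$
Taking $\rho_0=\dots=\rho_L=1$ proves the first bound.

For the second, solve this triangular system to get $\rho_0=\sum_j\beta^{j/2}g_j$. Choose $g_j=\beta^{j/2}$. Then $\theta_o$ and $\boldsymbol\theta^\top\mathbf G_s\boldsymbol\theta$ both equal $S$. Cauchy–Schwarz gives $\theta_o^2\le(\mathbf G_s^{-1})_{oo}\,\boldsymbol\theta^\top\mathbf G_s\boldsymbol\theta$, as required. ∎

### 5.2 Proof of Theorem 4

We may assume that a procedure assigns every unit, since it can ignore observations.

**The fit constant.** Fix a seed for which the guarantee holds with constant $C$. On input $\mathbf y=0$, the procedure chooses some assignment $s$ and must output $0$. Let $\boldsymbol\theta$ be a unit eigenvector of $\mathbf B_s^\top\mathbf B_s$ for its smallest eigenvalue $\lambda=\lambda_{\min}(\mathbf G_s)/K$. We have $0<\lambda<1$, because $\mathbf G_s$ is invertible and has unit diagonal.

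Form $\mathbf y$ from $\mathbf B\boldsymbol\theta$ by setting the entries observed under $s$ to zero. On this input the procedure sees only zeros, so it again outputs $0$. Now $\|\mathbf y\|^2=1-\lambda$ and $\mathbf B^\top\mathbf y=(1-\lambda)\boldsymbol\theta$, so $\|\mathbf r\|^2=\lambda(1-\lambda)$. Thus $C\ge1/\lambda$. This is the usual optimal recovery argument; see [5]. Lemma 9 gives
$$C_{\rm fit}\ge\frac K{\lambda_{\min}(\mathbf G_s)}\ge\max\Big\{\frac K{\gamma(q)+2/(L+1)},\ KS\Big\}.\tag{2}$$

**The variance constant.** Let $\mathbf y^\circ=\mathbf B\boldsymbol\theta$ with prior $\boldsymbol\theta\sim N(0,T\mathbf I)$. Adaptive choices depend on $\boldsymbol\theta$ only through earlier observations. So the posterior given the transcript is Gaussian, with covariance
$$\big(\mathbf G_s/(K\sigma^2)+\mathbf I/T\big)^{-1}.$$
By Lemma 9, its root entry does not depend on $s$, and its limit as $T\to\infty$ is at least $K\sigma^2S$. Hence every procedure has worst-case mean squared error at least $K\sigma^2S$ for $\theta_o$. The full-table variance of $\theta_o$ is $\sigma^2$, so
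$$C_{\rm var}\ge KS.\tag{3}$$
For a unit incident to the root, the contrast in $\mathbf y^\circ$ between a $+$ arm and a $-$ arm is a nonzero multiple of $\theta_o$. The bound therefore concerns an individual effect.

**Choice of parameters.** For (a), take $q<h$, and take $m$ large enough that $q+(1-q)/m\le h$. As $L\to\infty$, $S\to(1-q)/(1-2q)$. Letting $q\uparrow h$ in (2) and (3) matches Theorems 2 and 3.

For (b), take $1/2<q<h$ and choose $m$ in the same way. Then $S\ge\beta^L$ with $\beta>1$, while $n\le2m_0m^L$. Any positive $c<\log\beta/\log m$ works for large $L$. ∎

### 5.3 Weaker Guarantees

**Proposition 10** (Identification). *If $h\le1$, some assignment determines every $\mathbf y\in\mathcal M$. The bound $1$ cannot be increased.*

*Proof.* By Rado's theorem [18], the largest rank of $\mathbf B_s$ is $\min_{J\subseteq[n]}(\operatorname{rk}J+n-|J|)$. Here $\operatorname{rk}J$ is the rank of all rows belonging to units in $J$. If $\mathbf Q$ projects onto the orthogonal complement of those rows, then
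$$D-\operatorname{rk}J=\sum_{i\notin J}\operatorname{tr}(\mathbf Q\mathbf A_i)\le n-|J| .$$
So the largest rank is $D$.

Conversely, a projection of rank $n+1$ with constant diagonal exists by the Schur–Horn theorem. It has leverage $1+1/n$, and $n$ observations cannot determine $n+1$ parameters. ∎

One could also ask only that $\mathbb E\|\widehat{\mathbf y}-\mathbf y\|^2\le C\|\mathbf r\|^2$ for each fixed $\mathbf y$. Even this is impossible, uniformly in $n$, when $h>5/6$. Take $m=2$ and $q$ slightly above $2/3$, so that $\beta>2$. Under the prior above, $\mathbb E\|\mathbf r\|^2\le nK\sigma^2$. The coordinate $(\mathbf B^\top\mathbf y)_o$ differs from $\theta_o$ by noise of variance $\sigma^2$. The triangle inequality in $L^2$ then gives
$$C\ge\frac{(\sqrt{KS}-1)^2}{nK}\longrightarrow\infty\qquad(L\to\infty).$$

## 6 Conclusion

Under coin flips, the additive error of pseudo-outcome regression can be made exponentially small in the inverse leverage, but it cannot be removed. A designed assignment removes it below leverage $1/2$. That threshold is exact both for guarantees that hold for all outcomes at once and for the variance of individual effects.

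We leave three questions open.

* Theorems 2 and 3 are existence results, and we give no polynomial-time construction of their designs.
* For expected total error at a fixed outcome table, we place the threshold only between $1/2$ and $5/6$.
* Our extremal examples use different covariates for $\boldsymbol\mu$ and $\mathbf t$. With a common matrix, the threshold for $C_{\rm fit}$ corresponds to the optimal constant in Weaver's $KS_2$ problem (see [6]), which we do not determine.

## A Coin-Flip Assignment

**Algorithm 1: Iterated pseudo-outcome regression**

1. Set $\boldsymbol\theta_0=0$.
2. For $j=0,\dots,k-1$, set
$$\boldsymbol\theta_{j+1}=\boldsymbol\theta_j+\frac K\alpha\sum_{i\text{ enrolled}}\mathbf b_{is_i}\big(y_{is_i}-\mathbf b_{is_i}^\top\boldsymbol\theta_j\big).$$
3. Return $\widehat{\mathbf y}=\mathbf B\boldsymbol\theta_k$.

In the sum–difference model with $\alpha=1$, a round is the simultaneous update
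$$\widehat{\boldsymbol\mu}\leftarrow\pi_{\mathbf X_\mu}\big(2\mathbf y^{\rm obs}-\mathbf z\odot\widehat{\mathbf t}\big),\qquad\widehat{\mathbf t}\leftarrow\pi_{\mathbf X_t}\big(\mathbf z\odot(2\mathbf y^{\rm obs}-\widehat{\boldsymbol\mu})\big),$$
where $\pi_{\mathbf X}$ projects onto the column span of $\mathbf X$. The first round gives the two regressions of [10].

For a vector-valued function $f$ of independent coordinates, write $\|f\|_{L^2}^2=\mathbb E\|f\|^2$. Let $E_i$ average over coordinate $i$, and put $\Delta_i=1-E_i$. We say that $f$ has *degree at most $j$* if it is a sum of functions that each depend on at most $j$ coordinates. In that case the Efron–Stein decomposition [9] gives
$$\sum_i\|\Delta_if\|_{L^2}^2\le j\|f\|_{L^2}^2.\tag{4}$$

The next lemma uses the familiar splitting into creation, annihilation and preservation operators [17]. For related dimension-free moment bounds, see [7].

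**Lemma 11.** *Let $\mathbf Y_i$ be a symmetric, mean-zero random matrix depending only on coordinate $i$. Suppose $\|\mathbf Y_i\|\le\kappa$ and $\sum_i\mathbb E\mathbf Y_i^2\preceq\kappa\mathbf I$. If $f$ has degree at most $j-1$, then $g=\sum_i\mathbf Y_if$ has degree at most $j$, and*
$$\|g\|_{L^2}\le\big(2\sqrt{j\kappa}+j\kappa\big)\|f\|_{L^2}.$$

*Proof.* The degree claim is immediate. Since $\mathbb E\mathbf Y_i=0$, we have $\langle E_ig,\mathbf Y_iE_if\rangle=0$. Therefore
$$\|g\|_{L^2}^2=\sum_i\Big(\langle\Delta_ig,\mathbf Y_iE_if\rangle+\langle\mathbf Y_iE_ig,\Delta_if\rangle+\langle\Delta_ig,\mathbf Y_i\Delta_if\rangle\Big).$$
By independence and Jensen's inequality,
$$\sum_i\|\mathbf Y_iE_if\|_{L^2}^2\le\sum_i\mathbb E\big[f^\top(\mathbb E\mathbf Y_i^2)f\big]\le\kappa\|f\|_{L^2}^2,$$
and the same holds for $g$. By Cauchy–Schwarz and (4), each of the first two sums is at most $\sqrt{j\kappa}\,\|f\|_{L^2}\|g\|_{L^2}$. The third is at most $j\kappa\|f\|_{L^2}\|g\|_{L^2}$. ∎

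*Proof of Theorem 1(a).* Let $\mathbf w_i=\sqrt{K/\alpha}\,\mathbf b_{is_i}$ if unit $i$ is enrolled, and $\mathbf w_i=0$ otherwise. Then $\mathbb E\mathbf w_i\mathbf w_i^\top=\mathbf A_i$ and $\|\mathbf w_i\|^2\le\kappa$. So the matrices $\mathbf Y_i=\mathbf A_i-\mathbf w_i\mathbf w_i^\top$ satisfy the hypotheses of Lemma 11. Put $\mathbf Y=\sum_i\mathbf Y_i$.

The errors $\mathbf d_j=\boldsymbol\theta_j-\mathbf B^\top\mathbf y$ obey
$$\mathbf d_{j+1}=\mathbf Y\mathbf d_j+\boldsymbol\xi,\qquad\boldsymbol\xi=\frac K\alpha\sum_{i\text{ enrolled}}\mathbf b_{is_i}r_{is_i}.$$
The vector $\boldsymbol\xi$ is a sum of independent terms, and its mean is $\mathbf B^\top\mathbf r=0$. Hence
$$\mathbb E\|\boldsymbol\xi\|^2\le\frac K\alpha\sum_{i,a}\|\mathbf b_{ia}\|^2r_{ia}^2\le\kappa\|\mathbf r\|^2 .$$
By induction, $\mathbf d_j$ has degree at most $j$. As $k\kappa\le1/16$, Lemma 11 gives $\|\mathbf Y\mathbf d_j\|_{L^2}\le\frac9{16}\|\mathbf d_j\|_{L^2}$ for $j<k$. Consequently
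$$\|\mathbf d_k\|_{L^2}\le\Big(\frac9{16}\Big)^k\|\boldsymbol\Pi\mathbf y\|+\frac{16}7\sqrt\kappa\,\|\mathbf r\| .$$
Square this bound, using $(9/16)^2<1/3$ and $2(16/7)^2<11$. The claim follows from $\|\widehat{\mathbf y}-\mathbf y\|^2=\|\mathbf r\|^2+\|\mathbf d_k\|^2$. ∎

*Proof of Theorem 1(b).* We turn the coin flips into a sample with replacement and run a randomized Kaczmarz iteration [19, 14]. Let $\mathbf U$ have orthonormal columns spanning those of $\mathbf X$. Its rows satisfy $\|\mathbf u_i\|^2\le\ell:=h/K$.

Fix an arm $a$, with outcomes $\mathbf y_a$ and residual $\mathbf r_a$. Define $T$ by $e^{-T}=1-\alpha/K$. For each unit observed in arm $a$, draw a rate-one Poisson process on $[0,T]$ conditioned to be nonempty. Give every other unit the empty process. Unconditionally, these are $n$ independent rate-one Poisson processes.

Start from $\boldsymbol\theta=0$. At each arrival of unit $i$, add $\ell^{-1}\mathbf u_i(y_{ia}-\mathbf u_i^\top\boldsymbol\theta)$ to $\boldsymbol\theta$. Put $\mathbf d=\boldsymbol\theta-\mathbf U^\top\mathbf y_a$. Since $\mathbf U^\top\mathbf r_a=0$, the drift of $\|\mathbf d\|^2$ is
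$$\sum_i\Big[-\frac2\ell(\mathbf u_i^\top\mathbf d)(\mathbf u_i^\top\mathbf d-r_{ia})+\frac{\|\mathbf u_i\|^2}{\ell^2}(\mathbf u_i^\top\mathbf d-r_{ia})^2\Big]\le\frac{\|\mathbf r_a\|^2-\|\mathbf d\|^2}{\ell}.$$
By Grönwall's inequality, at time $T$,
$$\mathbb E\|\mathbf d\|^2\le\|\mathbf r_a\|^2+e^{-T/\ell}\|\mathbf U^\top\mathbf y_a\|^2 .$$
Return $\mathbf U\boldsymbol\theta$ for arm $a$. Its squared error is $\|\mathbf r_a\|^2+\|\mathbf d\|^2$. Summing over the arms proves the claim. ∎

*Proof of Theorem 1(c).* Split the units into blocks of size $K/h$, and let $\mathbf X$ consist of the block indicators. This model has leverage $h$. Give each block–arm pair an independent uniform sign as the common outcome of its units. Then $\mathbf y\in\mathcal M$ and $\|\mathbf y\|^2=nK$.

A given pair is unobserved with probability $(1-\alpha/K)^{K/h}$. In that case each of its entries has conditional mean squared error at least $1$. Averaging over the signs shows that the stated bound holds for some table $\mathbf y$. ∎
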